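\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cnt}{\mathbf{m}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{A One-Exchange Regret Proof for the Linear Combinatorial\\ Semi-Bandit with Causally Related Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial semi-bandit with causally related rewards, the value of an arm depends on its own reward and on its influence over the other arms. The SEM-UCB policy of Nourani-Koliji, Ghoorchian, and Maghsudi learns both. We give a short proof of its logarithmic regret bound whose only external ingredient is Hoeffding's inequality. Each suboptimal decision is explained by exchanging one pair of arms, and such decisions are counted by the pigeonhole principle. The resulting bound is stronger than the original. Its leading term is smaller by a factor of $s^2$, where $s$ is the number of arms played per round, and the term exponential in the path length becomes a constant. Like the original proof, ours rests on exact recovery of the graph after initialization. We prove recovery directly for an unregularized fit and positive rewards, and we show that the original bound can fail if either condition is dropped.
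\end{abstract}

\section{Introduction}
\label{sec:intro}
A Multi-Armed Bandit (MAB) problem asks an agent to choose repeatedly among arms whose reward distributions are unknown. The cost of learning is measured by the \textit{regret}, the expected payoff lost relative to the best fixed choice. Upper Confidence Bound (UCB) policies keep this loss logarithmic in the horizon by acting on optimistic estimates \citep{auer}.

In a combinatorial semi-bandit, the agent plays a set of \textit{base arms}, called a \textit{super arm}, and sees the reward of each member \citep{gai,chen}. \citet{source} let these rewards propagate along an unknown directed acyclic graph according to a Structural Equation Model (SEM). Their main theorem bounds the regret of their policy, SEM-UCB, by
\begin{equation}
\label{eq:source}
\mathcal{R}_T(\mathcal{X})\le\Big[\frac{4w_{\max}^2s^2(s+1)N\ln T}{\Delta_{\min}^2}+N+\frac{\pi^2}{3}s^pN\Big]\Delta_{\max}.
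\end{equation}
Here $N$ is the number of base arms, $s$ is the size limit of a super arm, and $p$ is the length of a longest path. The other quantities are defined in Section~\ref{sec:theory}. Their proof follows \citet{gai}. It introduces auxiliary counters, sums over the joint values of $2s$ sample counts, and splits each error into three events. It then expands two matrix inverses and estimates them power by power, using an external identifiability theorem to equate the estimated graph with the true one.

In this paper, we prove a stronger inequality without these steps. Once the graph is known, it only assigns a positive weight to each arm, and the policy sorts the weighted indices. A suboptimal decision therefore misorders two arms whose values differ by at least $\Delta_{\min}$. If the confidence intervals are correct, the worse of the two has few samples, and playing it gives it one more. This cannot happen often.

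The closest later work is \citet[Lemma~1]{piecewise}, where an adaptation of the original proof replaces $s^p$ by $s$ and keeps the leading term. \citet{nonlinear} analyze different policies for nonlinear SEMs. Our ingredients come from the literature without causal structure. We take the use of one confidence event per round from \citet{chen}; see also \citet[Lemma~1]{tight}. Those analyses compare entire super arms, so up to $s$ confidence radii enter each comparison, whereas ours involves one. Comparing individual arms is classical for multiple plays \citep{anantharam}, and our exchange is a reduced form of the matroid argument of \citet{matroid}. They match all selected arms with optimal arms, set a threshold for every pair, and sum over ordered gaps, which gives a better dependence on the gaps for their policy. For \eqref{eq:source}, one pair and one threshold suffice. Indexing rounds by sample counts is a standard device \citep{book}. Finally, \citet{unify} presents a short general UCB analysis, but for single plays and radii that do not grow with time. Our contribution is the reduction of the SEM-UCB analysis to these few steps, the sharper bound, and the examples that delimit its validity.

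Sections~\ref{sec:problem} and~\ref{sec:strategy} recall the model and the policy and prove graph recovery. Section~\ref{sec:theory} states the regret bound, which is proved in Appendix~\ref{app:proof}. Section~\ref{sec:recovery}, on which that proof does not depend, examines inexact recovery. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}
We use the model of \citet{source}. The base arms form the set $[N]=\{1,\dots,N\}$, where $N\ge2$. The \textit{instantaneous reward} vectors $\bb_t\in[0,1]^N$ are i.i.d.\ with mean $\bbeta$, and the coordinates of one vector may be dependent. Given $1\le s\le N$, the agent uses past observations to choose a \textit{decision vector} $\bx_t$ from
\[
\mathcal{X}=\{\bx\in\{0,1\}^N:\|\bx\|_0\le s\}.
\]
We identify a decision vector with the set of arms it selects.

The causal graph has an unknown weighted adjacency matrix $\bA$, which is nonnegative and strictly upper triangular. In round $t$, the agent observes the input $\bz_t$ and the output $\by_t$ of the SEM
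\[
\bz_t=\operatorname{diag}(\bb_t)\bx_t,\qquad \by_t=\bA\by_t+\bz_t,
\]
and earns the \textit{payoff} $\mathbf{1}^\top\by_t$. Put $\bw^\top=\mathbf{1}^\top(\bI-\bA)^{-1}$. From $\bw^\top=\mathbf{1}^\top+\bw^\top\bA$, we get $\bw[i]\ge1$ by induction on $i$. The expected payoff of $\bx$ is
\[
\mu(\bx)=\sum_{i\in\bx}\bw[i]\bbeta[i],
\]
and we call $\bw[i]\bbeta[i]$ the \textit{value} of arm $i$. Since values are nonnegative, we can fix a maximizer $\bx^*$ of $\mu$ that has exactly $s$ arms. With $\Delta(\bx)=\mu(\bx^*)-\mu(\bx)$, the expected regret is
\[
\mathcal{R}_T(\mathcal{X})=\mathbb{E}\Big[\sum_{t=1}^T\Delta(\bx_t)\Big].
\]

\section{Decision-Making Strategy}
\label{sec:strategy}
SEM-UCB combines an estimate of the graph with optimistic estimates of the mean rewards. We recall the two parts in turn.

\subsection{Online Graph Learning}
In rounds $1,\dots,N$, the policy plays the columns of a binary upper triangular matrix with unit diagonal and at most $s$ ones per column. For $t\ge N$, it forms $\bY_t=[\by_1\cdots\by_t]$ and $\bZ_t=[\bz_1\cdots\bz_t]$ and computes
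\begin{equation}
\label{eq:fit}
\hat\bA_t\in\operatorname*{argmin}_{\bB}\ \|\bY_t-\bB\bY_t-\bZ_t\|^2+\mathrm{g}(\bB)
\end{equation}
over nonnegative strictly upper triangular matrices $\bB$. Here $\mathrm{g}$ is a regularizer, such as $\lambda\|\bB\|_1$, and the norm may be spectral or Frobenius. The residual in \eqref{eq:fit} equals $(\bA-\bB)\bY_t$.

The proof of \eqref{eq:source} in \citet[Appendix~A.3]{source} relies on the \textit{recovery property}
\begin{equation}
\label{eq:R}
\hat\bA_t=\bA\quad\text{for all }t>N,\text{ almost surely},\tag{R}
\end{equation}
for which it cites \citet{bazerque}. The underlying full-rank argument is short enough to give here.

\begin{lemma}
\label{lem:recovery}
If $\mathrm{g}=0$ and the instantaneous rewards are almost surely positive, then \eqref{eq:R} holds.
\end{lemma}
\begin{proof}
The matrix $\bZ_N$ is triangular with positive diagonal, so $\bY_N=(\bI-\bA)^{-1}\bZ_N$ is invertible. Since $\bA$ has zero residual, so does $\hat\bA_t$. Hence $(\bA-\hat\bA_t)\bY_N=\mathbf{0}$, and $\hat\bA_t=\bA$.
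\end{proof}

\subsection{SEM-UCB Algorithm}
For $t\ge N$, let $\cnt_t[i]\in\{1,\dots,t\}$ be the number of plays of arm $i$ in the first $t$ rounds, and let $\hat\bbeta_t[i]$ be the average of its observed instantaneous rewards. Define
\[
\bC_t[i]=\sqrt{\frac{(s+1)\ln t}{\cnt_t[i]}},\qquad
\bE_t=\hat\bbeta_t+\bC_t,\qquad
\hat\bw_t^\top=\mathbf{1}^\top(\bI-\hat\bA_t)^{-1}.
\]
The decision $\bx_{t+1}$ maximizes $\sum_{i\in\bx}\hat\bw_t[i]\bE_t[i]$ over $\mathcal{X}$. The \textit{scores} $\hat\bw_t[i]\bE_t[i]$ are positive, so $\bx_{t+1}$ consists of $s$ arms with the highest scores. Ties may be broken arbitrarily.

\section{Theoretical Analysis}
\label{sec:theory}
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\Delta$ on $\mathcal{X}$; if there are none, the regret is zero. We take $T>N$, since otherwise the regret is at most $N\Delta_{\max}$. As in \citet{source}, $w_{\max}$ is the largest estimated weight of a selected arm:
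\[
w_{\max}=\max_{N\le t<T}\ \max_{i\in\bx_{t+1}}\hat\bw_t[i].
\]
This quantity can depend on the run, so in \eqref{eq:source} and \eqref{eq:main} we read $w_{\max}^2$ as its expectation. Any deterministic upper bound may be substituted, for example $\max_i\bw[i]^2$ in the setting of Lemma~\ref{lem:recovery}.

\begin{theorem}
\label{thm:main}
Under \eqref{eq:R}, and in particular in the setting of Lemma~\ref{lem:recovery}, SEM-UCB satisfies
\begin{equation}
\label{eq:main}
\mathcal{R}_T(\mathcal{X})\le\Big[\frac{4w_{\max}^2(s+1)N\ln T}{\Delta_{\min}^2}+N+2\Big]\Delta_{\max}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
Since $1\le s^2$ and $2\le\frac{\pi^2}{3}s^pN$, inequality \eqref{eq:main} implies \eqref{eq:source} term by term. It includes the regret of initialization and does not require the optimal super arm to be unique.
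\end{remark}

\section{Analysis of Inexact Recovery}
\label{sec:recovery}
Property \eqref{eq:R} appears in the original proof but not in the original statement. We first show that it cannot simply be omitted.

\subsection{Failure Without Recovery}
\begin{proposition}
There are instances and horizons for which \eqref{eq:source} fails in each of the following cases:
(i) the rewards are positive and $\mathrm{g}=\lambda\|\cdot\|_1$, for any given $\lambda>0$;
(ii) the rewards may vanish, $\mathrm{g}=0$, and \eqref{eq:fit} returns a sparsest minimizer.
\end{proposition}
\begin{proof}
Take $N=2$, $s=1$, and $T$ large. Put $\varepsilon=(\ln T)^{-2}$ and $K=\lfloor8\ln T\rfloor+1$, so that $K\varepsilon\to0$. Let $\bb_t[1]=1$, $\bbeta[2]=\varepsilon$, and $\bA[1,2]=a=2/\varepsilon-1$. The two arms have values $1$ and $2$, so $\Delta_{\min}=1$ and $\Delta_{\max}=2$. The entry $\hat\bA_t[1,2]$ minimizes
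\[
(a-u)^2\sum_{\tau\le t}\bz_\tau[2]^2+\lambda u\qquad\text{over }u\ge0,
\]
with $\lambda=0$ in case (ii). It is at most $a$. Thus $w_{\max}\le2/\varepsilon$, and the right side of \eqref{eq:source} is $O(\ln^5T)$.

In case (i), let $\bb_t[2]=\varepsilon$. While $\cnt_t[2]\le K$, the convex objective has derivative at least $\lambda-4K\varepsilon>0$ at $u=0$, so $\hat\bA_t=\mathbf{0}$. In case (ii), let $\bb_t[2]$ be Bernoulli with mean $\varepsilon$. With probability at least $1-K\varepsilon$, the first $K$ observations of arm $2$ are zero, and then again $\hat\bA_t=\mathbf{0}$ while $\cnt_t[2]\le K$.

In either situation, if $\cnt_t[2]=K$ and $t<T$, the score of arm $2$ is at most $\varepsilon+1/2<1$, while that of arm $1$ exceeds $1$. The optimal arm is therefore played at most $K$ times. The regret is at least $(1-K\varepsilon)(T-K)=(1-o(1))T$.
\end{proof}

\subsection{Small Regularization}
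On a fixed instance, the exchange argument does tolerate a small penalty.

\begin{proposition}
Suppose the instantaneous rewards are bounded below by a positive constant. There is $\lambda_0>0$, depending on the instance but not on $T$, such that for $\mathrm{g}=\lambda\|\cdot\|_1$ and $0\le\lambda\le\lambda_0$, inequality \eqref{eq:main} holds with $N+3$ in place of $N+2$. In particular, \eqref{eq:source} holds.
\end{proposition}
\begin{proof}
Comparing $\hat\bA_t$ with $\bA$ in \eqref{eq:fit} gives $\|(\bA-\hat\bA_t)\bY_N\|^2\le\lambda\|\bA\|_1$. The matrix $\bY_N$ lies in a fixed compact set of invertible matrices. Hence $\hat\bA_t\to\bA$ as $\lambda\to0$, uniformly over $t\ge N$ and over runs. Choose $\lambda_0$ so that $\|\hat\bw_t-\bw\|_\infty\le\Delta_{\min}/40$ throughout.

Now follow Appendix~\ref{app:proof} with $0.9\,\bC_t$ as the radius in the definition of an accurate time. The bound in \eqref{eq:prob} becomes $2Nt\cdot t^{-3.24}\le2Nt^{-2}$, whose sum over $t>N$ is at most $2$. For the same pair $i,j$, the chain \eqref{eq:chain} with the weights $\hat\bw_t$ gives
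\[
0.95\,\Delta_{\min}\le\hat\bw_t[j]\bbeta[j]-\hat\bw_t[i]\bbeta[i]\le1.9\,w_{\max}\bC_t[i].
\]
This is again $\Delta_{\min}\le2w_{\max}\bC_t[i]$, so the counting step is unchanged.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We derived the regret bound of SEM-UCB from Hoeffding's inequality, one exchange of arms, and a count of labels. The proof removes the factor $s^2$ and the explicit dependence on the path length. We also showed that some condition on graph recovery is necessary. It would be useful to know how little must be changed in the policy to obtain a comparable bound when rewards can vanish.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Notations}
Throughout, $N<t<T$. Call the time $t$ \textit{accurate} if $|\hat\bbeta_t[i]-\bbeta[i]|\le\bC_t[i]$ for every arm $i$. Put $L=4w_{\max}^2(s+1)\ln T/\Delta_{\min}^2$.

\subsection{Auxiliary Results}
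\begin{lemma}[\citealp{hoeffding}]
\label{lem:hoeffding}
The average of $m$ i.i.d.\ random variables in $[0,1]$ differs from its mean by more than $c>0$ with probability at most $2e^{-2mc^2}$.
\end{lemma}

For each fixed $m$, the lemma applies to the first $m$ rewards observed from an arm, where we let every arm be observed in each round after $T$ so that these rewards exist. Indeed, whether the $k$th observation occurs in round $\tau$ is decided before $\bb_\tau$ is drawn. Summing over $\tau$ shows that it has the arm's reward distribution and is independent of the earlier observations.

\subsection{Proof}
\paragraph{Concentration.}
Apply Lemma~\ref{lem:hoeffding} to each of the $N$ arms and each sample size $m\le t$. The union bound gives
\begin{equation}
\label{eq:prob}
\mathbb{P}[t\text{ is not accurate}]\le Nt\cdot2t^{-2(s+1)}\le2Nt^{-3}.
\end{equation}
The expected number of inaccurate times is thus at most $2N\int_N^\infty u^{-3}\,du=1/N\le1$.

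\paragraph{Exchange.}
Suppose that $t$ is accurate and $\bx_{t+1}$ is suboptimal. The sets $\bx^*\setminus\bx_{t+1}$ and $\bx_{t+1}\setminus\bx^*$ have equal size, and the first has the larger total value. So some arm $j$ in the first has a larger value than some arm $i$ in the second. The difference is the gap of the super arm obtained from $\bx^*$ by replacing $j$ with $i$, hence at least $\Delta_{\min}$. The policy selected $i$ and not $j$, so $\bw[j]\bE_t[j]\le\bw[i]\bE_t[i]$ by \eqref{eq:R}. Accuracy gives $\bbeta[j]\le\bE_t[j]$ and $\bE_t[i]\le\bbeta[i]+2\bC_t[i]$. Therefore
\begin{equation}
\label{eq:chain}
\Delta_{\min}\le\bw[j]\bbeta[j]-\bw[i]\bbeta[i]\le\bw[i]\big(\bE_t[i]-\bbeta[i]\big)\le2w_{\max}\bC_t[i].
\end{equation}
Squaring and using $t<T$ yields $\cnt_t[i]\le L$.

\paragraph{Counting.}
Label each such time $t$ by the pair $(i,\cnt_t[i])\in[N]\times\{1,\dots,\lfloor L\rfloor\}$. Arm $i$ is played in round $t+1$, so its count increases and the label never recurs. There are thus at most $NL$ such times.

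Every other suboptimal round is among the first $N+1$ rounds or directly follows an inaccurate time. Each suboptimal round costs at most $\Delta_{\max}$, so
\[
\mathcal{R}_T(\mathcal{X})\le\big(N\,\mathbb{E}[L]+(N+1)+1\big)\Delta_{\max},
\]
which is \eqref{eq:main}. \hfill$\blacksquare$

\end{document}
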